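# ON THE UNDECIDABILITY OF INFINITE-HORIZON STOCHASTIC LOT SIZING WITH CROSSING ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study uncapacitated single-item lot sizing with real order quantities over an infinite discounted horizon, where a finite Markov chain generates the costs, the integer demands and the lead times. If no lead time exceeds three, there is an integer optimal plan, computable in pseudo-polynomial time for a fixed discount factor. With lead times 0, 2 and 4, it is undecidable whether the optimal cost is zero, even when there are no order costs and the demands are bounded by an absolute constant.

*Key words:* stochastic programming, lot-sizing, random lead times, order crossing, undecidability.

## 1. Introduction

In this paper, we ask how much order crossing an exact method for stochastic lot sizing can tolerate. Huang and Küçükyavuz [12] study a model in which costs, demands and lead times may be arbitrarily correlated. Assuming that orders do not cross, they prove the *semi-Wagner-Whitin property*: in some optimal plan, each positive order brings the cumulative order quantity up to the cumulative demand of a node of the scenario tree. This leaves finitely many quantities to consider and leads to a dynamic program (DP).

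We take their model, let a finite Markov chain generate the tree, and discount costs over an infinite horizon. A finite exact DP still exists when the orders form two streams with no crossing inside either stream. This covers all instances with lead times at most three. Our main result is that with lead times 0, 2 and 4, *no algorithm* decides whether the optimal cost is zero. Hence no replacement for the semi-Wagner-Whitin property can give an exact algorithm in this setting, and the optimal cost cannot be approximated within any multiplicative factor.

The hard instances have no setup costs, so they are linear problems. Their lead times are independent and identically distributed (i.i.d.) after the first period. They do use real order quantities, and demands and holding costs that are correlated with the lead times. Both features are allowed in [12].

**Relevant literature.** The deterministic problem goes back to Wagner and Whitin [20]. On an explicitly listed scenario tree, Guan and Miller [8] give polynomial algorithms for zero lead times. Jiang and Guan [13] reduce the running time of [12] to quadratic.

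In inventory control, Kaplan [14] and Ehrhardt [5] reduce non-crossing models to one state variable. Wang [21] reviews the work on crossing orders, where the optimal policy remains unknown. For lead times observed on delivery, he proves $L^\natural$-convexity when the longest and shortest lead times differ by two. Hua et al. [11] prove $L^\natural$-convexity for dual sourcing. The lower bounds we know of concern running time. Halman et al. [10] prove #P-hardness for independent discrete demands. Guillaume et al. [9] show that crossing makes it NP-hard to find the most favorable lead-time scenario for a given plan.

Undecidability is known for many control problems [2], including partially observed Markov decision problems [16], stability of queueing policies [7], reachability with nonconvex control sets [6], and stability of linear model predictive control [15]. We know of no earlier such result for the optimal cost of a fully observed single-item inventory model. We borrow two ideas from the verification literature. Encoding counters by reciprocals of prime powers, and checking them in side branches, comes from timed games [3, 4]. Placing machine configurations on a parabola, to keep convexity from mixing them, appears in Monniaux [18].

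**Outline.** Section 2 defines the problem. Section 3 solves the two-stream case. In Section 4 we show that outstanding orders can store and transform two real numbers, and we use this to simulate a two-counter machine.

## 2. Stochastic lot sizing driven by a Markov chain

An instance consists of a rational discount factor $\beta\in(0,1)$ and a Markov chain with $N$ states, a rational transition matrix $P$ and a given initial state. Each state $s$ carries the following nonnegative data:

- an integer demand $d_s$ and an integer lead time $\ell_s$;
- a rational setup cost $f_s$, unit order cost $c_s$ and unit holding cost $h_s$.

The node set $\mathcal V$ of the scenario tree consists of the finite trajectories that have positive probability. Node $n$ has period $t_n$, probability $p_n$, predecessor $n^-$ and last state $s_n$, whose data it inherits. As in [12], the lead time of an order is known when the order is placed.

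Let $\mathcal P_n$ be the path from the root to $n$, including $n$. Put
$$w_n=\beta^{t_n-1}p_n,\qquad D_n=\sum_{j\in\mathcal P_n}d_j,\qquad \mathcal R_n=\{j\in\mathcal P_n:t_j+\ell_j=t_n\}.$$
We write $[\,\cdot\,]$ for the indicator of a condition. With orders $y_n$, inventories $z_n$ and no initial inventory, the problem is
$$
\begin{aligned}
v^*=\inf\ &\sum_{n\in\mathcal V}w_n\big(f_n[y_n>0]+c_ny_n+h_nz_n\big)\\
\text{s.t. }\ &z_{n^-}+\sum_{j\in\mathcal R_n}y_j=z_n+d_n,\qquad y_n,z_n\ge0\qquad(n\in\mathcal V).
\end{aligned}\tag{1}
$$
A feasible solution is a *plan*. Restricting (1) to the first $T$ periods gives an instance of the problem in [12], whose optimal value we denote by $v_T$.

All instances in this paper satisfy two assumptions, the first of which is necessary for feasibility.

- **(A1)** If $\mathcal R_j=\emptyset$ for all $j\in\mathcal P_n$, then $d_n=0$.
- **(A2)** From every state, some state with positive holding cost can be reached.

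Let $L=\max\{1,\max_s\ell_s\}$ and $\Delta=\max\{1,\max_sd_s\}$.

**Proposition 1.** *The value $v^*$ is finite and attained, and $v_T\uparrow v^*$. The infimum over integer plans is also finite and attained.*

*Proof.* Order $(L+1)\Delta$ at every node. By (A1), this meets the demand in periods $t\le L+1$. By any later period $t$, at least $t-L$ orders have arrived, and $(t-L)(L+1)\ge t$. So this is an integer plan. Its inventory grows at most linearly, so its cost $C$ is finite.

By (A2), the subtree rooted at any node $n$ contains a node $m$ with
$$h_m>0,\qquad \ell_n\le t_m-t_n<\ell_n+N.\tag{2}$$
Since $z_m\ge y_n-t_m\Delta$, each $y_n$ is bounded over the plans of cost at most $C$. By a diagonal argument, any sequence of such plans has a pointwise convergent subsequence. Feasibility and integrality pass to the limit. The objective is a sum of nonnegative lower semicontinuous terms, so both infima are attained.

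The values $v_T$ are nondecreasing and at most $v^*$. The same diagonal argument, applied to optimal solutions of the truncated problems, gives a plan of cost at most $\lim_T v_T$. □

The *pipeline* at node $n$ is $X=(X_0,\dots,X_{L-1})$. Here $X_i$ is $z_{n^-}$ plus all orders placed before $n$ that are due in periods $t_n,\dots,t_n+i$. With the convention $X_L=X_{L-1}$, the inventory at $n$ and the pipeline at its children are
$$z_n=X_0+[\ell_n=0]y_n-d_n,\qquad X'_i=X_{i+1}+[\ell_n\le i+1]y_n-d_n.\tag{3}$$

## 3. Stochastic lot sizing with two order streams

An instance has *two streams* if its states can be divided into two classes so that orders of the same class never cross. That is, $t_j+\ell_j\le t_k+\ell_k$ whenever $j\in\mathcal P_k$ and $s_j,s_k$ are in the same class.

Orders whose lead times differ by at most one cannot cross. So an instance with all lead times in $\{\lambda,\dots,\lambda+3\}$ has two streams, given by $\ell_s\le\lambda+1$ and $\ell_s\ge\lambda+2$.

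### 3.1. Integrality property

The next proof applies standard threshold rounding [1] to the structure that underlies $L^\natural$-convexity in dual sourcing [11].

**Proposition 2.** [Integrality property] *An instance with two streams has an integer optimal plan.*

*Proof.* Take an optimal plan. Let $F_n$ and $G_n$ be the total orders of the first and second class on $\mathcal P_n$, and let $F_0=G_0=0$. Within each class, the orders that have arrived by node $n$ form an initial segment. Therefore $z_n=F_i+G_j-D_n$ for some $i,j\in\mathcal P_n\cup\{0\}$ that do not depend on the plan.

Draw $\theta$ uniformly from $[0,1)$, and set $F'_n=\lfloor F_n+\theta\rfloor$ and $G'_n=\lceil G_n-\theta\rceil$. These totals define nonnegative integer orders, and zero orders remain zero. They are feasible because
$$G'_j\ge\lceil D_n-F_i-\theta\rceil=D_n-F'_i.$$
The expectations of $F'_n$ and $G'_n$ are $F_n$ and $G_n$. So the expected cost is at most $v^*$, and some $\theta$ gives an optimal plan. □

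### 3.2. DP algorithm

**Theorem 3.** *For instances with two streams, $v^*$ and an optimal policy can be computed exactly. For fixed $L$ and $\beta$, the time is polynomial in the input size and $\Delta$.*

*Proof.* Let $\eta$ be the least positive holding cost and $\mu$ the least positive transition probability. Let $\tau\ge L+N$ be the least integer with
$$\beta^\tau(f_{\max}+c_{\max})<\eta(\beta\mu)^{L+N},$$
and put $U=(\tau+L)\Delta$. We claim that in a cheapest integer plan, $y_n>0$ implies $z_{n^-}+y_n\le U$.

Suppose not. Decrease $y_n$ by one, and order one more unit at every descendant of $n$ in period $t_n+\tau$. Inventory falls by one at the nodes where the order of $n$ has arrived and its replacement has not. It is unchanged elsewhere. Each such node $m$ has $t_m-t_n<\tau+L$, so originally $z_m\ge z_{n^-}+y_n-U\ge1$. The new plan is therefore feasible. Inventory falls at the node given by (2), which saves at least $w_n\eta(\beta\mu)^{L+N}$. The extra orders cost at most $w_n\beta^\tau(f_{\max}+c_{\max})$, a contradiction.

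Thus every order is at most $U$. After a positive order, all pipeline entries are at most $K=(L+1)U$, and without an order the largest entry cannot increase. So the pipeline stays in $\{0,\dots,K\}^L$. Consider the recursion
$$V(s,X)=\min_y\Big\{f_s[y>0]+c_sy+h_sz+\beta\sum_{s'}P_{ss'}V(s',X')\Big\},$$
where $z$ and $X'$ are given by (3). The minimum is over $y\in\{0,\dots,U\}$ with $z\ge0$ and $X'\in\{0,\dots,K\}^L$.

Repeatedly delete the pairs $(s,X)$ that have no action, and the actions that can lead to a deleted pair. What remains is a finite discounted Markov decision problem. Each of its policies is a plan, and a cheapest integer plan is one of its policies. By Proposition 2, its value is $v^*$. It has at most $N(K+1)^L$ states and can be solved by linear programming [19, Section 6.9]. For fixed $L$ and $\beta$, the number $\tau$ is polynomial in the input size. □

**Remark 1.** The two-stream assumption was used only through Proposition 2. For arbitrary lead times, the same DP finds a cheapest integer plan. After scaling, it finds a cheapest plan whose orders are multiples of $1/G$, for any positive integer $G$. Rounding all orders up to this grid costs at most $\big(c_{\max}/(1-\beta)+h_{\max}/(1-\beta)^2\big)/G$. So $v^*$ can always be computed to any positive *additive* error.

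## 4. Stochastic lot sizing with lead times 0, 2 and 4

### 4.1. Loss of integrality

**Example 1.** Consider seven periods with no order costs. The lead time is 2 or 4 in period 4, it is 0 or 4 in period 5, and it is 4 otherwise. There is no demand before period 5. The holding cost is one at nodes with positive demand and zero elsewhere. Let $y_1,y_2,y_3$ be the first three orders, and let $u$ be the order with lead time 2.

| Lead times in periods 4, 5 | Demands in periods 5, 6, 7 | Zero cost requires |
|---|---|---|
| 4, 4 | 0, 1, 0 | $y_1+y_2=1$ |
| 4, 0 | 1, 0, 1 | $y_2+y_3=1$ |
| 2, 4 | 0, 0, 2 | $y_1+y_2+y_3+u=2$ |
| 2, 0 | 1, 1, 0 | $y_2+u=1$ |

These equations force $y_1=y_2=y_3=u=\frac12$. Ordering $\frac12$ whenever the lead time is 0 then gives cost zero. So both integrality and the semi-Wagner-Whitin property fail.

The example shows that each scenario can impose its own linear equation on the outstanding orders. We now do this systematically.

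### 4.2. Removing the sign constraints

A *program* is a finite directed graph with a start vertex. Each vertex $g$ has a lead time $\ell_g\in\{0,2,4\}$, and is *free*, an *inequality vertex* or an *equality vertex*. It also has a constant $\kappa_g\in\{0,1\}$, which is zero unless $g$ is an equality vertex.

A program defines a game between the planner and nature. A position is a vertex $g$ and a *window* $x=(x_0,x_1,x_2,x_3)\in\mathbb R^4$. Play begins at the start vertex with $x=0$. The planner chooses a real number $q$ of either sign. With $x_4=x_3$, put
$$\zeta=x_0+[\ell_g=0]q-\kappa_g,\qquad x'_i=x_{i+1}+[\ell_g\le i+1]q-\kappa_g.\tag{4}$$
The planner loses if $\zeta<0$ at an inequality vertex, or if $\zeta\ne0$ at an equality vertex. Otherwise nature chooses a successor of $g$, if there is one, and play continues there with window $x'$.

A strategy of the planner is *winning* if it never loses. It is *$M$-bounded* if $|q|,|\zeta|\le M$ throughout every play. A program is *regular* if

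- every vertex has a successor with each of the three lead times;
- an equality vertex can be reached from every vertex;
- $\kappa=0$ at the first four vertices of every play.

**Proposition 4.** [Embedding] *From a regular program and an integer $M\ge1$, one can construct an instance of (1) with $f=c=0$, $h\in\{0,1\}$, $d\le4M+1$, and lead times in $\{0,2,4\}$ that are i.i.d. uniform from period 2 on, such that:*

(i) *if $v^*=0$, the planner has a winning strategy;*

(ii) *if the planner has an $M$-bounded winning strategy, then $v^*=0$.*

*Proof.* Along each path of the program, run a reference inventory system that starts empty and orders one unit in every period. Let $\bar X$ be its pipeline. At vertex $g$, its available stock is $A=\bar X_0+[\ell_g=0]$. Define its demand by
$$e=\max\{A-1,0\}\ \text{ if $g$ is free},\qquad e=A\ \text{ otherwise}.$$
Its inventory $A-e$ is always 0 or 1. At most four earlier orders are outstanding, and at most three orders are due in one period. Hence $\bar X\in\{0,\dots,5\}^4$ and $A\le4$.

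The states of the chain are the pairs $(g,\bar X)$ reachable from the start vertex with $\bar X=0$. To make a transition, choose a lead time uniformly from $\{0,2,4\}$, then choose uniformly a successor of $g$ with that lead time, and update $\bar X$ by (3). State $(g,\bar X)$ has lead time $\ell_g$ and demand $Me+\kappa_g$. Its holding cost is one if $g$ is an equality vertex and zero otherwise.

Regularity gives (A2). If no order has yet been due, then $A=0$ and the period is at most 4, so the demand is zero. This gives (A1).

Nodes of the scenario tree correspond to paths from the start vertex. So the substitution $y=M+q$ matches order vectors with strategies. Comparing (3) and (4), induction gives
$$X=M\bar X+x,\qquad z=M(A-e)+\zeta.$$
In particular, $z=\zeta$ at every vertex that is not free.

If $v^*=0$, Proposition 1 gives a plan of cost zero. It has $z\ge0$ everywhere and $z=0$ at equality vertices, which proves (i).

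For (ii), we have $y=M+q\ge0$. At vertices that are not free, $z=\zeta\ge0$, and $z=0$ wherever $h=1$. At a free vertex with $A\ge1$, we have $z=M+\zeta\ge0$. At a free vertex with $A=0$, no order is due and the demand is zero, so $z_n=z_{n^-}\ge0$ by induction. Thus $y$ is a plan of cost zero. □

### 4.3. Computing with outstanding orders

We use the following vertices, whose effects follow from (4).

| Name | Lead time | Kind | Effect |
|---|---|---|---|
| write | 4 | free | $x'=(x_1,x_2,x_3,r)$, where the planner chooses $r$ |
| add | 2 | free | $x'=(x_1,\ x_2+q,\ x_3+q,\ x_3+q)$ |
| subtract | 0 | equality, $\kappa=0$ | $x'=(x_1-x_0,\ x_2-x_0,\ x_3-x_0,\ x_3-x_0)$ |
| check | 4 | equality or inequality | requires $x_0=0$, $x_0=1$ or $x_0\ge0$ |

We build programs from pieces, each with a set of entry vertices. To *attach* a piece after a vertex $g$ is to draw arcs from $g$ to all its entries. We then say that play *reaches* the piece with the window produced at $g$.

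A *test* for $Q\subseteq\mathbb R^4$ is a finite acyclic piece with this property: the planner can avoid losing in it, whichever entry and path nature chooses, if and only if it is reached with a window in $Q$. To *impose* $Q$ after $g$ is to attach a fresh copy of such a test. A winning strategy must then produce a window in $Q$ at $g$, because the planner moves before nature does.

Testable sets are closed under two operations. The disjoint union of two tests is a test for the intersection. A write, add or subtract vertex followed by a test for $Q$ is a test for the set of windows that this vertex can move into $Q$.

**Proposition 5.** [Basic tests] *Each of the conditions*
$$x_i=0,\qquad x_i=1,\qquad x_i\ge0,\qquad x_i=x_j,\qquad x_3=x_2-x_1$$
*has a test. Moreover, any fixed test for a set $Q$ can be passed with uniformly bounded moves and windows from all windows in a bounded subset of $Q$.*

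*Proof.* A path of $i$ write vertices moves $x_i$ to position 0, where it can be checked. For $i<j$, a path of $i$ write vertices and one subtract vertex puts $x_j-x_i$ in position $j-i-1$, where we test it for zero. For the last condition, use an add vertex and impose $x'_0=x'_1$ and $x'_2=0$. These say $x_1=x_2+q$ and $x_3+q=0$, and are solvable exactly when $x_3=x_2-x_1$.

For boundedness, unfold the test into a finite forest. The vectors consisting of an initial window and passing moves form a polyhedron that projects onto $Q$. The intersection of $Q$ with a box is therefore a polytope. Fix passing moves for its extreme points and take convex combinations. □

A *routine* is a path of write vertices with conditions imposed after some of them. It is helpful to view a routine as writing numbers on a tape, of which the window shows the last four. We call $(a,b)=(x_2,x_3)$ the *pair*. A routine *computes* a map $\psi$ if, from every window, its conditions can be met, and meeting them forces the final pair to be $\psi(a,b)$. A routine followed by a test is again a test.

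**Proposition 6.** [Operations on the pair]

(i) *Every invertible rational linear map of the plane is computed by a routine, and so is $(a,b)\mapsto(a,b+1)$.*

(ii) *For each nonzero rational vector $u$, there is a routine, the* slide along $u$, *whose possible final pairs are exactly $(a,b)-\sigma u$ with $\sigma\ge0$. The planner chooses $\sigma$.*

(iii) *There is a piece with two exits, the* split, *in which the planner chooses $b'\in\mathbb R$ and nature then chooses an exit. The pair is $(a,b')$ at the first exit and $(a,b'')$ at the second, where $b''=2b-b'$.*

*Proof.* By imposing $x_3=x_j$ after a write vertex, we can force the planner to copy any of the last three numbers. By imposing $x_3=x_2-x_1$, we force $b-a$ to be written after $a,b$. The tapes
$$a,\,b,\,a;\qquad a,\,b,\,b-a;\qquad a,\,b,\,b-a,\,a,\,b-a$$
therefore compute
$$\psi_1(a,b)=(b,a),\qquad\psi_2(a,b)=(b,b-a),\qquad\psi_3(a,b)=(a,b-a).$$
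The composition $\nu=\psi_3\psi_2\psi_1$ maps $(a,b)$ to $(a,-b)$, and $\nu\psi_3\nu=\psi_3^{-1}$. Products of $\psi_1$, $\psi_3$ and $\psi_3^{-1}$ give every unimodular map.

For coprime integers $\alpha,\gamma$, some unimodular map has second coordinate $\alpha a+\gamma b$. By Proposition 5, we can test whether this form is zero, one or nonnegative. In particular, every homogeneous rational linear equation or weak inequality in the pair has a test.

Now write $a,b,b',a,b'$, imposing a condition on $(b,b')$ when $b'$ is first written. The condition $b'-b=1$ gives the translation in (i). The condition $b'=rb$ scales the second coordinate by a nonzero rational $r$. These scalings and the unimodular maps generate all invertible rational linear maps, which proves (i).

The condition $b'\le b$ gives the slide along $(0,1)$. Conjugating it by a map from (i) proves (ii).

For (iii), we first build a test for $x_2+x_3=2x_0$. After a subtract vertex, copy the number $x_2-x_0$. The pair is then $(x_3-x_0,\,x_2-x_0)$, and we test that its coordinates sum to zero.

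Starting from $a,b$, the split copies $a$ and lets the planner write any $b'$. This is the first exit. On a separate branch, the planner next writes $b''$, so that the window is $(b,a,b',b'')$. We impose $x_2+x_3=2x_0$, then copy $a$ and $b''$. This is the second exit. □

### 4.4. Tangent loops

The zero test of a counter machine is a disjunction, while all our conditions are convex. We will let nature announce the outcome of each zero test, and let the planner profit exactly when the announcement is false. The next piece detects false announcements.

Let $E$ be a nonempty finite set of integers greater than one. Let $\langle E\rangle$ be the set of reciprocals of products of elements of $E$, allowing repetitions and the empty product. For $k\in\{2,4\}$, define
$$\varphi_r(a,b)=b-kr^{k-1}a+(k-1)r^k,$$
$$\mathcal K(E,k)=\{(a,b):\varphi_r(a,b)\ge0\text{ for all }r\in\langle E\rangle\}.$$
The line $\varphi_r=0$ is tangent to the convex curve $b=a^k$ at $a=r$. Hence
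$$b\ge a^k\ \Longrightarrow\ (a,b)\in\mathcal K(E,k),\quad\text{and the converse holds if }a\in\langle E\rangle.\tag{5}$$

The piece $\mathrm{Loop}(E,k)$ offers nature the following choices.

- Test $\varphi_1(a,b)\ge0$. This test exists by Propositions 5 and 6(i).
- For some $m\in E$, compute $(a,b)\mapsto(ma,m^kb)$, slide along $(1,k)$, slide along $(0,1)$, and return to the beginning of the loop.

**Proposition 7.** [Tangent property]

(i) *In any program, a winning strategy reaches $\mathrm{Loop}(E,k)$ only with pairs in $\mathcal K(E,k)$.*

(ii) *From a pair in $\mathcal K(E,k)$ with $a\ge0$, the planner can meet all conditions of the loop forever, returning each time with a pair in $\mathcal K(E,k)\cap[0,1]^2$.*

*Proof.* Both parts use the identity
$$\varphi_r(ma,m^kb)=m^k\varphi_{r/m}(a,b).\tag{6}$$

For (i), we show that $\varphi_r\ge0$ whenever the loop is reached, by induction on the number of factors of $1/r$. The test gives the case $r=1$. Suppose the claim holds for $r$, and let nature choose $m\in E$. Since $r\le1$, neither slide increases $\varphi_r$. On return we have $\varphi_r\ge0$, so $\varphi_r(ma,m^kb)\ge0$. By (6), $\varphi_{r/m}(a,b)\ge0$.

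For (ii), the test is passed because $1\in\langle E\rangle$. By (6), scaling keeps the pair in $\mathcal K(E,k)$. If now $a>1$, the planner slides along $(1,k)$ until $a=1$. This preserves $\varphi_1$, so afterwards $b\ge1$, and the pair is in $\mathcal K(E,k)$ by (5). If then $b>1$, the planner lowers $b$ to 1. The pair stays in $\mathcal K(E,k)$ by (5), since $0\le a\le1$. In all other cases the planner slides by zero. Finally, letting $r\to0$ shows that $b\ge0$ on $\mathcal K(E,k)$. □

### 4.5. Undecidability

A *two-counter machine* is a finite list of instructions of three forms:

- increment counter $i$ and go to instruction $j$;
- if counter $i$ is zero go to $j$, and otherwise decrement it and go to $j'$;
- halt.

It is undecidable whether such a machine halts when started with both counters at zero [17].

**Theorem 8.** *There is an absolute constant $\Delta_0$ such that, for every fixed rational $\beta\in(0,1)$, it is undecidable whether $v^*=0$ in (1). This holds for instances with $f=c=0$, holding costs in $\{0,1\}$, demands in $\{0,\dots,\Delta_0\}$, and lead times in $\{0,2,4\}$ that are i.i.d. uniform from period 2 on.*

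*Proof.* Given a machine, we construct a regular program with two properties. If the machine halts, the planner has no winning strategy. If it does not halt, the planner has an $M$-bounded winning strategy, where $M$ is an absolute constant. The theorem then follows from Proposition 4 with $\Delta_0=4M+1$.

*Construction.* After $\alpha_i$ increments and $\delta_i$ decrements of counter $i$, the first coordinate of the pair will be
$$a=2^{-\alpha_1}3^{-\delta_1}5^{-\alpha_2}7^{-\delta_2}.$$
Let $E^*=\{2,3,5,7\}$ and
$$E_1^0=\{6,5,7\},\quad E_1^+=E_1^0\cup\{2\},\qquad E_2^0=\{35,2,3\},\quad E_2^+=E_2^0\cup\{5\}.$$
Then $a\in\langle E_i^0\rangle$ if and only if $\alpha_i=\delta_i$, and $a\in\langle E_i^+\rangle$ if and only if $\alpha_i\ge\delta_i$. We use three kinds of blocks.

- $\mathrm{Scale}(m)$ computes $(a,b)\mapsto(a/m,b/m^2)$.
- $\mathrm{Claim}(E)$ is a split whose second exit leads to $\mathrm{Loop}(E,2)$. The simulation continues at its first exit. The claim is *true* if $a\in\langle E\rangle$.
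- $\mathrm{Halt}$ is a split. At its first exit we halve the second coordinate and enter $\mathrm{Loop}(E^*,2)$. At its second exit we double the second coordinate and enter $\mathrm{Loop}(E^*,4)$.

An increment of counter 1 or 2 becomes $\mathrm{Scale}(2)$ or $\mathrm{Scale}(5)$, respectively, followed by instruction $j$. A halt instruction becomes $\mathrm{Halt}$. A conditional instruction on counter $i$ gives nature two choices:

- $\mathrm{Claim}(E_i^0)$, followed by instruction $j$;
- $\mathrm{Scale}(3)$ if $i=1$ or $\mathrm{Scale}(7)$ if $i=2$, then $\mathrm{Claim}(E_i^+)$, followed by instruction $j'$.

As long as all claims are true, the play follows the actual computation of the machine.

The program starts with six write vertices, with $x_3=1$ imposed after the fifth and the sixth. The first instruction follows, so it is reached with the pair $(1,1)$.

Finally, add two free vertices with lead times 0 and 2. Draw arcs from every vertex, including these two, to both of them and to the start vertex. We call these the *restart arcs*. Every vertex now has a successor with each lead time and can reach an equality vertex. The first four vertices of every play are free. So the program is regular.

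*The machine halts.* Suppose that the planner has a winning strategy, and let nature follow the actual computation. We claim that $b\le a^2$ between blocks. This holds initially, and Scale preserves it. At a Claim block the claim is true, and nature could take the second exit. So Proposition 7(i) and (5) give $b''\ge a^2$, and hence $b'=2b-b''\le a^2$.

Eventually the play reaches Halt, with $a\in\langle E^*\rangle$. Proposition 7(i) and (5), applied to both exits, give $b'/2\ge a^2$ and $2b''\ge a^4$. Therefore
$$b=\tfrac12(b'+b'')\ge a^2+\tfrac14a^4>a^2,$$
a contradiction.

*The machine does not halt.* Ignore the restart arcs for now. The planner first writes $0,0,0,0,1,1$. While all claims are true, the planner chooses $b'=b''=b$ at each of them. This keeps $b=a^2$, so by (5) every loop is reached with a pair in its set $\mathcal K$.

Consider the first false claim, with $a=1/n\notin\langle E\rangle$ for a positive integer $n$. Every $r\in\langle E\rangle$ is the reciprocal of a positive integer other than $n$, so
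$$|a-r|\ge\frac1{n(n+1)}\ge\frac{a^2}2.$$
The planner chooses $b'=a^2+a^4/4$, so that $b''=a^2-a^4/4$. For $k=2$,
$$\varphi_r(a,b'')=b''-a^2+(a-r)^2\ge0,$$
and thus $(a,b'')\in\mathcal K(E,2)$. At the first exit, the new pair satisfies
$$b\ge a^2+\tfrac14a^4.\tag{7}$$
Scale preserves (7). At all later claims the planner chooses $b'=b''=b$, which preserves (7) and puts $(a,b'')$ in the required set by (5).

Since the machine does not halt, Halt can be reached only after a false claim, when (7) holds. There the planner chooses $b'=2a^2$. Then $b'/2=a^2$ and $2b''=4(b-a^2)\ge a^4$, so (5) applies at both exits. Inside every loop the planner follows Proposition 7(ii). This strategy never loses.

*Boundedness.* All blocks and loops are reached with pairs in $[0,2]^2$. The program consists of copies of finitely many routines, splits and tests, which do not depend on the machine. Every number written in a routine or a split is a fixed affine function of its initial and final pairs. So all numbers written outside the tests are bounded by an absolute constant. Outside the tests only write vertices occur, so the windows are bounded as well. By Proposition 5, the tests can be passed with moves and windows bounded by an absolute constant.

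It remains to treat the restart arcs. The planner chooses $q=0$ at the two added vertices and writes 0 at the first four vertices of the program. These vertices are free, and these moves do not increase $\max_i|x_i|$. After a restart, nature can reach any other vertex only by passing through the first four in succession. This resets the window to 0, and the strategy starts afresh. Hence the strategy is winning and $M$-bounded for an absolute constant $M$. □

**Corollary 9.** *Fix a rational $\beta\in(0,1)$, and restrict demands and lead times as in Theorem 8.*

(i) *No algorithm approximates $v^*$ within any multiplicative factor.*

(ii) *No algorithm computes from the instance a horizon $T$ such that $v_T=0$ implies $v^*=0$.*

(iii) *It is undecidable whether $v^*\le\gamma$ for a given rational $\gamma$, even if $f=0$, all unit order costs are positive, and the holding cost is 1 in every state.*

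*Proof.* Either algorithm in (i) or (ii) would decide whether $v^*=0$ on the instances of Theorem 8, where $v_T$ is the value of a finite linear program.

For (iii), take such an instance, with holding cost vector $h$. Define
$$H_s(h)=\big((\beta P)^{\ell_s}(I-\beta P)^{-1}h\big)_s,\qquad \Gamma(h)=\sum_nw_nd_n\big((I-\beta P)^{-1}h\big)_{s_n}.$$
These are computable rationals, and $H_s(h)>0$ by (A2). Since $z_n+D_n$ is the total of the orders that have arrived by $n$, exchanging nonnegative sums gives
$$\sum_nw_nh_nz_n+\Gamma(h)=\sum_nw_nH_{s_n}(h)\,y_n.$$
The same identity holds with the all-ones vector $\mathbf 1$ in place of $h$.

Choose a positive integer $J$ such that $c_s=JH_s(h)-H_s(\mathbf 1)>0$ for all $s$. Use these unit order costs, and holding cost 1 everywhere. A plan of original cost $C$ now costs $JC+\gamma$, where $\gamma=J\Gamma(h)-\Gamma(\mathbf 1)$. So the new optimum is at most $\gamma$ exactly when the original optimum is zero. □

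**Remark 2.** By Remark 1, the instances of Theorem 8 can be solved in polynomial time, for fixed $\beta$, if orders are required to be integer. It is their linear relaxation that is undecidable.

## 5. Conclusions

For discounted infinite-horizon lot sizing driven by a finite Markov chain, with real order quantities and under (A1) and (A2), we have shown the following.

(1) With two non-crossing order streams, there is an integer optimal plan, and a finite DP solves the problem exactly.

(2) With three streams, of lead times 0, 2 and 4, it is undecidable whether the optimal cost is zero, even without setup costs.

(3) The threshold in the lead time is exact. For a fixed discount factor and demands at most $\Delta_0$, the problem is solvable in polynomial time when lead times are at most three, and undecidable when lead time four is allowed.

Our construction correlates demands and costs with lead times. We do not know whether undecidability persists when they are independent of the lead times.
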